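# Resilience of Invariant Driftless Systems on Amenable Lie Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when a left-invariant driftless system on a connected amenable Lie group can reach every target after losing control authority over some of its actuators. The class contains the kinematics of unicycles, rigid bodies and chained forms, where a faulty actuator generally cannot be cancelled. We use the definition of resilience of Bouvier, Xu and Ornik, in which the control is chosen with knowledge of the undesirable input. We prove that a system of dimension $n$ is resilient if and only if its remaining actuators generate the Lie algebra and at most $n+1$ associated linear driftless systems are resilient. In particular, a system that withstands all constant undesirable inputs withstands all measurable ones. Its reach time is then bounded by an affine function of the nominal reach time, and a look-ahead window of fixed length suffices. The criterion fails on every connected Lie group that is not amenable. On simply connected nilpotent groups we also compute the long-range quantitative resilience, which equals that of the abelianized linear system. This value is attained without look-ahead if a bounded final error is accepted.

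## 1 Introduction

A damaged or hijacked actuator may keep acting at full strength while ignoring its commands. Bouvier, Xu and Ornik [1] call a system *resilient* if its other actuators can still bring it to any target. They measure the resulting delay by the *quantitative resilience*, the worst ratio between the minimal reach times before and after the malfunction. For linear driftless systems they show that the worst undesirable input is constant. When one actuator is lost, they settle both questions with a linear program.

Most driftless models of robotics are not linear. Wheeled vehicles and rigid bodies move on Lie groups, often with fewer actuators than states [4]. The linear theory, including its extensions to integrators [2] and to systems with drift [3], rests on cancelling the undesirable input at each instant. A unicycle that is pushed sideways cannot do so. Whether such a system reaches its target depends on the global geometry of the group.

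For a constant undesirable input, this is a classical controllability question. It was solved for compact groups by Jurdjevic and Sussmann [5], for groups of rigid motions by Bonnard, Jurdjevic, Kupka and Sallet [6], and for nilpotent groups by Hilgert, Hofmann and Lawson [7]. The closest result to ours is due to Lawson [8]; see also [9]. On a simply connected group with cocompact radical, an invariant system satisfying the rank condition is controllable unless its velocities lie in a half-space bounded by a subalgebra.

These results use the fact that the reachable set is a semigroup, which is no longer true when the undesirable input varies in time. Indeed, we give a system on $SL_3(\mathbb R)$ that withstands every constant input but is defeated by a periodic one. Time-dependent drifts were studied by Burago, Ivanov and Novikov [10] for a fully actuated swimmer in an incompressible flow of small mean. We assume neither full actuation nor a small mean.

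This paper makes three contributions.

1. On every connected amenable Lie group, we reduce resilience to a rank condition and finitely many linear tests of the type studied in [1]. Resilience then implies a reach time that is at most affine in the nominal one (Theorem 1).
2. We show that the amenable groups are exactly those on which this criterion is valid (Theorem 2).
3. On simply connected nilpotent groups, we find the exact worst-case slowdown for distant targets (Theorem 3).

As in the definitions of [1], the control may depend on future values of the undesirable input. Our controllers need only a window of fixed length. Remark 1 shows that exact arrival requires some look-ahead whenever the lost actuators cannot be cancelled.

Two ingredients have precedents. Averaging a value function over an amenable group appears in weak KAM theory [11]. The control of large distances in a nilpotent group by its abelianization goes back to Pansu [12], with convergence rates in [13, 14].

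Section 2 states the problem and Section 3 introduces the linear tests. Section 4 lifts resilience from a quotient group to the whole group. Section 5 proves the criterion and its sharpness, Section 6 treats quantitative resilience, and Section 7 gives examples. Three supporting lemmas are proved in the appendices.

*Notation:* The identity of a Lie group $G$ is $\mathrm{id}$. Its Lie algebra $\mathfrak g$ is identified with $\mathbb R^n$, and $g\xi$ is the left translate of $\xi\in\mathfrak g$ to $g\in G$. A *character* is a continuous homomorphism $\chi:G\to(\mathbb R,+)$, and $d\chi\in\mathfrak g^*$ is its differential at $\mathrm{id}$. Euclidean norms are written $\|\cdot\|$, and $\|\cdot\|_1$ is the $\ell_1$-norm. The letter $K$ without a subscript denotes constants that may change from line to line.

## 2 Preliminaries and Problem Statement

Let $G$ be a connected Lie group of dimension $n$ and let $\bar B\in\mathbb R^{n\times(m+p)}$. The initial system is
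$$\dot g(t)=g(t)\,\bar B\bar u(t),\qquad g(0)=\mathrm{id},\qquad \bar u(t)\in[-1,1]^{m+p}. \tag{1}$$
By left invariance, the choice of initial state is no restriction. Write $\bar B=[B\ C]$, where $C$ holds the $p$ lost actuators. The malfunctioning system is
$$\dot g(t)=g(t)\big(Bu(t)+Cw(t)\big),\qquad g(0)=\mathrm{id},\qquad u\in U,\quad w\in W. \tag{2}$$
Here $U$ and $W$ are the sets of measurable functions on $[0,\infty)$ with values in $[-1,1]^m$ and $[-1,1]^p$. They are compact and metrizable in the weak-$*$ topology, in which $g(t)$ depends continuously on $(u,w)$. The setting of [1] is $G=\mathbb R^n$.

Put $X:=C[-1,1]^p$ and $Y:=B[-1,1]^m$. Fix a left-invariant Riemannian metric for which $X+Y$ lies in the unit ball. Let $|g|$ be the distance from $\mathrm{id}$ to $g$, and let $D_r:=\{g:|g|\le r\}$. These balls are compact and symmetric, and $D_rD_s=D_{r+s}$.

For $w\in W$ and $s\le t$, let $R_w(s,t)$ be the set of displacements $g(s)^{-1}g(t)$ obtained as $u$ ranges over $U$. It is a compact subset of $D_{t-s}$, and
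$$R_w(s,t)\,R_w(t,t')=R_w(s,t').$$
The set $W$ is invariant under time shifts. Hence a property of $R_w(0,T)$ that holds for all $w$ holds on every interval of length $T$.

**Definition** ([1])**.** System (2) is *resilient* if for all $w\in W$ and $g\in G$ there is $T\ge0$ with $g\in R_w(0,T)$.

**Definition.** The *nominal reach time* $T_N^*(g)$ is the least time in which (1) can reach $g$. The *malfunctioning reach time* is
$$T_M^*(g):=\sup_{w\in W}\ \inf\{T\ge 0: g\in R_w(0,T)\}.$$
When (1) is controllable and $G$ is not compact, the *quantitative resilience* of [1] and the *long-range quantitative resilience* are
$$r_q:=\inf_{g\ne \mathrm{id}}\frac{T_N^*(g)}{T_M^*(g)},\qquad r_\infty:=\liminf_{|g|\to\infty}\frac{T_N^*(g)}{T_M^*(g)}.$$

**Remark 1.** Suppose that the lost actuators cannot be cancelled, that is, $X\not\subset Y$. Then some $\eta\in\mathfrak g^*$ satisfies $\|C^\top\eta\|_1>\|B^\top\eta\|_1$. Put $w^*:=\operatorname{sign}(C^\top\eta)$, and define $\varphi(g):=\eta(\log(g_*^{-1}g))$ near a point $g_*$. For small $\delta$, the input $\pm w^*$ makes $\pm\varphi$ increase strictly in $g_*D_{3\delta}$, whatever the control.

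Taking $g_*=\mathrm{id}$, we find targets arbitrarily close to $\mathrm{id}$ with $T_M^*\ge\delta$. Thus $r_q=0$, which is why we study $r_\infty$.

Now let $g_*\ne\mathrm{id}$ be the target of a controller that sees only past and current values of $w$. Every $\delta$ time units, if the state is in $g_*D_{2\delta}$, set $w=\pm w^*$ according to the sign of $\varphi$. The state then never equals $g_*$. Hence exact arrival requires look-ahead.

We will prove resilience through a stronger property.

**Definition.** System (2) is *uniformly resilient* if there is $\tau>0$ such that $D_1\subset R_w(0,\tau)$ for all $w\in W$.

This property does not depend on the metric. It gives $D_k\subset R_w(0,k\tau)$ for every integer $k\geq 1$. Since $|g|\le T_N^*(g)$, it implies
$$T_M^*(g)\le\tau\,(1+|g|)\le \tau\big(1+T_N^*(g)\big). \tag{3}$$
The control achieving (3) is chosen one interval of length $\tau$ at a time, so $u(t)$ depends only on $w$ up to time $t+\tau$.

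**Definition.** The group $G$ is *amenable* if its bounded continuous functions admit a right-invariant mean. This is a positive linear functional that is invariant under right translations and maps the constant $1$ to $1$.

A connected Lie group is amenable if and only if its quotient by its solvable radical is compact, and quotients of amenable groups are amenable [15]. Compact groups, solvable groups and the groups $SE(k)$ of rigid motions are amenable.

**Problem.** Decide whether (2) is resilient, and evaluate $r_\infty$, without assuming $X\subset Y$.

## 3 Linear Tests on a Lie Group

Even when $Cw$ cannot be cancelled, some of its projections can be.

**Lemma 1.** Let $H\subset\mathfrak g^*$ be a subspace, and let $v\in\mathfrak g$ satisfy $\eta(v)\le\|B^\top\eta\|_1-\|C^\top\eta\|_1$ for all $\eta\in H$. Then for every $w\in[-1,1]^p$ there is $u\in[-1,1]^m$ such that $\eta(Bu+Cw)=\eta(v)$ for all $\eta\in H$. One can take $u$ to be a Borel function of $(v,w)$.

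*Proof.* For $\eta\in H$ we have $\eta(v-Cw)\le\|B^\top\eta\|_1=\max_Y\eta$. By separation, the image of $v-Cw$ in $H^*$ belongs to the image of $Y$. Take the solution $u$ of least Euclidean norm. ∎

We say that (2) *passes the test* $H$ if
$$\|C^\top\eta\|_1<\|B^\top\eta\|_1\qquad\text{for all }\eta\in H\setminus\{0\}.$$
When $H\neq\{0\}$ and $\bar B^\top$ is injective on $H$, we also put
$$r(H):=\min_{\eta\in H\setminus\{0\}}\frac{\|B^\top\eta\|_1-\|C^\top\eta\|_1}{\|\bar B^\top\eta\|_1}.$$
The next statement is a dual form of the formula of [1], valid for any $p$.

**Proposition 1.** Let $G=\mathbb R^n$ and $\operatorname{rank}\bar B=n$. Then (2) is resilient if and only if it passes the test $\mathfrak g^*$, and $r_q=\max\{0,r(\mathfrak g^*)\}$.

*Proof.* Put $r:=r(\mathfrak g^*)$. Any target can be written $x=T_N^*(x)\,\xi$ with $\xi\in X+Y$. If $r>0$, Lemma 1 applies to $v=r\xi$, so $T_M^*(x)\le T_N^*(x)/r$.

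Conversely, let $\eta$ attain the minimum, and choose $\xi\in X+Y$ with $\eta(\xi)=\|\bar B^\top\eta\|_1$. Then $T_N^*(\xi)\le1$. The constant input $w=-\operatorname{sign}(C^\top\eta)$ forces $\eta(\dot x)\le r\,\eta(\xi)$. Hence $T_M^*(\xi)\ge1/r$ if $r>0$, and $\xi$ is never reached if $r\le0$. ∎

Let the rows of a matrix $M$ form a basis of $H$. Passing the test $H$ then means that the linear driftless system $\dot x=MBu+MCw$ is resilient. For $p=1$ this is decided by a rank computation and the linear program of [1].

The relevant tests come from the affine actions of $G$ on the real line.

**Definition.** Let $\chi$ be a character. A *$\chi$-cocycle* is a continuous function $c:G\to\mathbb R$ such that
$$c(gh)=c(g)+e^{\chi(g)}c(h)\qquad\text{for all }g,h\in G.$$
We denote by $H_\chi\subset\mathfrak g^*$ the space of differentials $dc$ at $\mathrm{id}$ of the $\chi$-cocycles.

The identity says that the maps $x\mapsto e^{\chi(g)}x+c(g)$ define a homomorphism from $G$ to the affine group of $\mathbb R$. In particular, $c$ is smooth. The $0$-cocycles are the characters, and $e^\chi-1$ is always a $\chi$-cocycle. Along (2) we have
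$$\frac{d}{dt}c(g(t))=e^{\chi(g(t))}\,dc\big(Bu(t)+Cw(t)\big). \tag{4}$$
With $\lambda=d\chi$, every $\eta\in H_\chi$ satisfies the linear equations
$$\eta([\xi,\zeta])=\lambda(\xi)\eta(\zeta)-\lambda(\zeta)\eta(\xi),\qquad \xi,\zeta\in\mathfrak g. \tag{5}$$
If $G$ is simply connected, these equations characterize $H_\chi$.

Call a nonzero $\lambda\in\mathfrak g^*$ a *real root* if $\mathfrak g$ acts by $\lambda$ on a one-dimensional subquotient of the adjoint representation. By the Jordan–Hölder theorem there are at most $n$ real roots.

**Proposition 2.** If $d\chi$ is not a real root, then $H_\chi\subset H_0$. Hence at most $n+1$ of the tests $H_\chi$ imply all the others.

*Proof.* Assume $\lambda=d\chi\ne0$, and let $\eta\in H_\chi\setminus H_0$. Since $\lambda\in H_0$, the form $\eta$ is not a multiple of $\lambda$. It is therefore nonzero on the ideal $\ker\lambda$. By (5), $\eta([\xi,\zeta])=\lambda(\xi)\eta(\zeta)$ for $\zeta\in\ker\lambda$. Thus $\mathfrak g$ acts by $\lambda$ on the line $\ker\lambda/(\ker\lambda\cap\ker\eta)$, and $\lambda$ is a real root. ∎

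**Proposition 3.** Suppose that every target can be reached against every constant $w\in W$. Then the columns of $B$ generate $\mathfrak g$, and (2) passes every test $H_\chi$.

*Proof.* For $w=0$, the trajectories stay in the connected Lie subgroup whose algebra is generated by the columns of $B$. This subgroup must be $G$.

Suppose that $\eta=dc\ne0$ satisfies $\|C^\top\eta\|_1\ge\|B^\top\eta\|_1$. By (4), the input $w=\operatorname{sign}(C^\top\eta)$ keeps $c(g(t))\ge0$ for every control. However, $c$ takes negative values near $\mathrm{id}$. ∎

## 4 Dynamics of the Malfunctioning System

We will prove the converse of Proposition 3 by induction on $\dim G$. This section supplies the inductive step. It starts from the fact that the controller always keeps a fixed amount of freedom, around a point that depends on $w$.

**Lemma 2.** If the columns of $B$ generate $\mathfrak g$, there is $\varepsilon>0$ such that, for every $w\in W$, the set $R_w(0,1)$ contains $hD_\varepsilon$ for some $h\in D_1$.

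The proof is in Appendix A. For the rest of this section we make the following assumption.

**Assumption.** The columns of $B$ generate $\mathfrak g$, the subgroup $A\subset G$ is closed, connected and normal, and the projection of (2) to $G/A$ is uniformly resilient.

Then for every $r>0$ there is a positive integer $t_r$ such that
$$D_r\subset A\,R_w(s,t)\qquad\text{for all } w\in W\text{ and } t-s\ge t_r. \tag{6}$$
Indeed, some $\tau'$ satisfies $D_1\subset A\,R_w(0,\tau')$ for all $w$. Split $[s,t]$ into $k$ intervals of length $\tau'$ and a shorter remainder. The set $A\,R_w(s,t)$ contains $D_kh$ for some $h\in D_{\tau'}$, so it contains $D_r$ once $k\ge r+\tau'$.

Put $\sigma:=t_2$ and $F_w(s,t):=R_w(s,t)\cap A$. Note that $F_w(s,t)F_w(t,t')\subset F_w(s,t')$.

**Lemma 3.**

(a) There is a neighborhood $V$ of $\mathrm{id}$ in $A$ such that, for every $w$, the set $F_w(0,1+\sigma)$ contains $Va$ for some $a\in A$.

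(b) Suppose that for some $T$ the sets $F_w(0,T)$, $w\in W$, contain a common neighborhood of $\mathrm{id}$ in $A$. Then (2) is uniformly resilient.

*Proof.* (a) Take $h$ from Lemma 2. By (6), there is $h'\in R_w(1,1+\sigma)$ with $a:=hh'\in A$. Then $F_w(0,1+\sigma)$ contains
$$h(A\cap D_\varepsilon)h'=h(A\cap D_\varepsilon)h^{-1}a.$$
By compactness, $V:=\bigcap_{h\in D_1}h(A\cap D_\varepsilon)h^{-1}$ is a neighborhood of $\mathrm{id}$ in $A$.

(b) Since $A$ is connected, there is $k$ such that $F_w(0,kT)\supset A\cap D_{1+\sigma}$ for all $w$. By (6), each $g\in D_1$ can be written $g=ah$ with $a\in A$ and $h\in R_w(kT,kT+\sigma)$. Then $a\in D_{1+\sigma}$, so $g\in R_w(0,kT+\sigma)$. ∎

### 4.1 Compact subgroups

**Proposition 4.** If $A$ is compact, then (2) is uniformly resilient.

*Proof.* Shrink $V$ so that it is invariant under conjugation by $A$, and choose $k$ with $V^k=A$. For every $w$, the set $F_w(0,k(1+\sigma))$ contains a product
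$$Va_1\cdots Va_k=V^ka_1\cdots a_k=A.$$
Apply Lemma 3(b). ∎

### 4.2 Rotated vector subgroups

Suppose now that $A\cong\mathbb R^d$. We write $A$ additively and give it an inner product. The group $G$ acts linearly on $A$ by $\rho(g)a:=gag^{-1}$, and $\rho$ is trivial on $A$. By Lemma 3(a), there is $\varepsilon_0>0$ such that
$$F_w\big(0,k(1+\sigma)\big)\ \text{ contains a ball of radius }k\varepsilon_0\qquad\text{for all }w\text{ and }k. \tag{7}$$
It remains to bring the center of this ball close to $0$.

**Lemma 4.** Suppose there is $T$ such that, for every $w$ and every unit vector $\zeta\in A$, some $a\in F_w(0,T)$ satisfies $\langle\zeta,a\rangle\ge1$. Then (2) is uniformly resilient.

*Proof.* Let $M\ge1$ bound the norm on $A\cap D_T$, and fix $k$ with $k\varepsilon_0\ge M^2+M+1$. The center $x$ of the ball in (7) is bounded independently of $w$.

On each following interval of length $T$, add to $x$ an available element $a$ with $\langle x,a\rangle\le-\|x\|$. If $\|x\|\ge M^2$, then
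$$\|x+a\|^2\le\|x\|^2-2\|x\|+M^2\le\big(\|x\|-\tfrac12\big)^2.$$
Otherwise $\|x+a\|\le M^2+M$. After a number of steps independent of $w$, the center has norm at most $M^2+M$. The translated ball then contains the unit ball of $A$, and Lemma 3(b) applies. ∎

If $G$ rotates $A$, the controller can first change its orientation so that the coming displacement does no harm.

**Proposition 5.** Suppose that $d\ge2$, that $\rho$ is irreducible, and that $\rho(g)=e^{\chi(g)}O(g)$ with $\chi$ a character and $O(g)$ orthogonal. Then (2) is uniformly resilient.

*Proof.* Let $\zeta$ and $x$ be unit vectors. The compact group $\overline{O(G)}$ fixes no nonzero vector, so $O\mapsto\langle\zeta,Ox\rangle$ has Haar mean zero. By irreducibility, this function is not identically zero. Hence $\langle\zeta,\rho(q)x\rangle>0$ for some $q\in G$. By compactness, one finite set $Q\subset G$ provides such a $q$ for all pairs $(\zeta,x)$. Fix $r$ with $Q\subset D_r$.

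Take an integer $k$ and put $T:=2t_r+k(1+\sigma)$. Fix $w$ and $\zeta$. By (7), the set $F_w(t_r,T-t_r)$ contains a ball of radius $k\varepsilon_0$, with some center $x$. Choose $q\in Q$ with $\langle\zeta,\rho(q)x\rangle\ge0$. The ball then contains a point $y$ with $\langle\zeta,\rho(q)y\rangle\ge k\varepsilon_0e^{\chi(q)}$.

By (6), there are $h\in R_w(0,t_r)\cap Aq$ and $h'\in R_w(T-t_r,T)\cap Aq^{-1}$. Thus $F_w(0,T)$ contains
$$hyh'=\rho(q)y+hh'.$$
The element $hh'\in A\cap D_{2t_r}$ is bounded independently of $k$, $w$ and $\zeta$. For large $k$, the hypothesis of Lemma 4 holds. ∎

### 4.3 One-dimensional subgroups

If $A\cong\mathbb R$, no change of orientation reverses a displacement. This is the case in which the linear tests and the invariant mean are needed.

**Proposition 6.** Suppose that $G$ is amenable, that $A\cong\mathbb R$ with $\rho=e^\chi$, and that (2) passes the test $H_\chi$. Then (2) is uniformly resilient.

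*Proof.* Fix a unit generator $\xi_0$ of $A$ and write $[\alpha]:=\exp(\alpha\xi_0)$. Then $g[\alpha]=[e^{\chi(g)}\alpha]g$, and $\chi$ vanishes on $A$.

We will find an integer $T$ such that every $F_w(0,T)$ contains some $[\alpha]$ with $\alpha\ge1$. The same argument applies to $-\xi_0$. The product of the two integers then satisfies the hypothesis of Lemma 4.

By (6) and the compactness of $A\cap D_{\sigma+2}$, there is $K_1$ such that
$$\text{for all }w\text{ and all }x\in D_2,\qquad [\alpha]x\in R_w(0,\sigma)\ \text{ for some }|\alpha|\le K_1. \tag{8}$$
Put $K_2:=K_1(1+\max_{D_1}e^\chi)$. Let $\Gamma$ be the set of points at which all $\chi$-cocycles vanish. Since $e^\chi-1$ is a $\chi$-cocycle, $\chi=0$ on $\Gamma$.

*Step 1: a maneuver that advances along $A$.* We claim that there are an integer $P\ge1$ and a finite set $Z\subset\Gamma$ with the following property. For every $w$ there is $z\in Z$ such that
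$$\text{for all }x\in D_1,\qquad[\alpha]zx\in R_w(0,P\sigma)\ \text{ for some }\alpha\ge K_2+3. \tag{9}$$

Since the test $H_\chi$ is passed, Lemma 1 applies to $v=\gamma\xi_0$ for some $\gamma>0$. Use the resulting control for a time $L:=(P-1)\sigma$, where $P$ is chosen so that $\gamma L\ge K_1+K_2+3$.

We have $d\chi\in H_\chi$ and $d\chi(\xi_0)=0$, so $\chi(g(t))=0$ throughout. By (4), $c(g(L))=c([\gamma L])$ for every $\chi$-cocycle $c$. Hence $g(L)=[\gamma L]z'$, where $z'$ belongs to the compact set $\Gamma\cap[-\gamma L]D_L$.

Let $Z$ be a finite $1$-net of that set, and choose $z\in Z$ with $z'^{-1}z\in D_1$. Apply (8) to $z'^{-1}zx$ on the last interval of length $\sigma$. Since $\chi(z')=0$, this gives (9).

*Step 2: a value function.* Suppose, for a contradiction, that for every integer $T$ there is $w$ with $F_w(0,T)\subset\{[\alpha]:\alpha<1\}$.

Fix $r>0$ and an integer $j_0$ with $(j_0-P)\sigma\ge t_{r+2}$. For a large integer $k$, take such a $w$ for $T:=(2j_0+k)\sigma$, and define
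$$f_j(g):=\max\{\alpha:[\alpha]g\in R_w(0,j\sigma)\}.$$
For $j\ge j_0-P$, the function $f_j$ is finite, bounded and upper semicontinuous on $D_{r+2}$. Concatenating controls gives
$$[\alpha]x\in R_w(i\sigma,j\sigma)\quad\Longrightarrow\quad f_j(gx)\ge f_i(g)+\alpha e^{\chi(g)}. \tag{10}$$

There is $K$, independent of $k$ and $w$, such that on $D_r$
$$f_j\ge-K\ \text{ for } j_0-P\le j\le j_0+1,\qquad f_j\le K\ \text{ for } j_0+k-P\le j\le j_0+k+1. \tag{11}$$
The first bound holds because $[f_j(g)]\in D_{j\sigma+r}$. For the second, (6) provides $[\alpha]g^{-1}\in R_w(j\sigma,T)$. Here $\alpha$ is bounded, because $T-j\sigma\le(j_0+P)\sigma$. Then (10) gives $f_j(g)+\alpha e^{\chi(g)}\le f_{2j_0+k}(\mathrm{id})<1$.

Let $\mathbb E_j$ denote the average over $j_0<j\le j_0+k$. Telescoping and (11) show that, for $k$ large enough,
$$\mathbb E_j\,(f_j-f_{j-P})\le e^\chi\qquad\text{and}\qquad\mathbb E_j\,(f_{j+1}-f_{j-1})\le e^\chi\qquad\text{on }D_r. \tag{12}$$

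*Step 3: regularity on average.* Let $g\in D_r$ and $x\in D_1$. Applying (8) and (10) to $x$ and to $x^{-1}$ yields
$$f_{j-1}(g)-K_1e^{\chi(g)}\ \le\ f_j(gx)\ \le\ f_{j+1}(g)+K_1e^{\chi(gx)}.$$
Let $\omega_j(g)$ be the oscillation of $f_j$ on $gD_1$. With (12) we obtain
$$\mathbb E_j\,\omega_j(g)\le(K_2+1)e^{\chi(g)}\qquad\text{for }g\in D_r. \tag{13}$$

Fix a smooth probability density $\psi$ for the left Haar measure, supported in $D_1$, and put
$$\tilde f_j(g):=\int f_j(h)\,\psi(g^{-1}h)\,dh.$$
On $D_r$ we have $|\tilde f_j-f_j|\le\omega_j$ and $\|\nabla\tilde f_j\|\le K_3\,\omega_j$, where $K_3$ depends only on $\psi$.

Let $z_j\in Z$ be given by Step 1 on the interval $[(j-P)\sigma,j\sigma]$. Assume $g\in D_r$ and $gZ\subset D_r$. Since (9) holds for all $x\in D_1$, averaging (10) over $x$ gives
$$\tilde f_j(gz_j)\ge f_{j-P}(g)+(K_2+3)e^{\chi(g)}.$$
Subtract $\tilde f_j(g)\le f_j(g)+\omega_j(g)$ and use (12) and (13):
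$$\mathbb E_j\big(\tilde f_j(gz_j)-\tilde f_j(g)\big)\ge e^{\chi(g)}.$$
For $z\in Z$, put $\varphi_z:=\mathbb E_j\,(\mathbf 1_{\{z_j=z\}}\tilde f_j)$. For the same points $g$, we have shown that
$$\|\nabla\varphi_z(g)\|\le K_3(K_2+1)e^{\chi(g)},\qquad\sum_{z\in Z}\big(\varphi_z(gz)-\varphi_z(g)\big)\ge e^{\chi(g)}. \tag{14}$$

*Step 4: averaging over the group.* The set $Z$ and the constants in (14) do not depend on $r$. Normalize $\varphi_z(\mathrm{id})=0$, let $r\to\infty$, and apply the Arzelà–Ascoli theorem. We obtain continuous functions $\varphi_z$ on $G$ that satisfy the second inequality of (14) everywhere. Integrating the first inequality along geodesics also gives
$$|\varphi_z(gx)-\varphi_z(g)|\le K|x|\,e^{K|x|}\,e^{\chi(g)}\qquad\text{for all }g,x\in G. \tag{15}$$

Let $\mathcal M$ be a right-invariant mean. By (15), we may define
$$c_z(x):=\mathcal M\Big[g\mapsto e^{-\chi(g)}\big(\varphi_z(gx)-\varphi_z(g)\big)\Big].$$
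Right invariance gives
$$c_z(xy)-c_z(x)=e^{\chi(x)}\,\mathcal M\Big[g\mapsto e^{-\chi(gx)}\big(\varphi_z(gxy)-\varphi_z(gx)\big)\Big]=e^{\chi(x)}c_z(y).$$
By (15), $c_z$ is continuous at $\mathrm{id}$, hence everywhere. It is therefore a $\chi$-cocycle, and $c_z(z)=0$ because $z\in\Gamma$. But (14) gives $\sum_{z\in Z}c_z(z)\ge1$, a contradiction. ∎

## 5 Resilience

On an amenable group, one of the three cases of Section 4 is always available.

**Lemma 5.** Let $G$ be a connected amenable Lie group of positive dimension. It has a closed connected normal subgroup $A$ of positive dimension of one of two kinds:

- $A$ is compact;
- $A\cong\mathbb R^d$, the action $\rho$ is irreducible, and $\rho=e^\chi O$, where $\chi$ is a character and $O$ is orthogonal for some inner product.

This standard fact is proved in Appendix B. We can now establish the main result.

**Theorem 1.** Let $G$ be a connected amenable Lie group. The following are equivalent.

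(i) System (2) is resilient.

(ii) Every target can be reached against every constant undesirable input.

(iii) The columns of $B$ generate $\mathfrak g$, and $\|C^\top\eta\|_1<\|B^\top\eta\|_1$ for every character $\chi$ and every nonzero $\eta\in H_\chi$.

(iv) System (2) is uniformly resilient.

When they hold, there is $\tau>0$ such that $T_M^*(g)\le\tau(1+T_N^*(g))$ for all $g\in G$. This bound is achieved by controls that look at most $\tau$ time units ahead. If $G$ is not compact, then $r_\infty\ge1/\tau>0$.

*Proof.* The implications (iv) ⇒ (i) ⇒ (ii) are immediate, and (ii) ⇒ (iii) is Proposition 3. The final assertions follow from (iv) by (3).

We prove (iii) ⇒ (iv) by induction on $\dim G$, the case of dimension zero being trivial. Take $A$ from Lemma 5. The group $G/A$ is amenable, the projected columns of $B$ generate its Lie algebra, and its cocycles pull back to cocycles of $G$. Thus the projected system satisfies (iii), and it is uniformly resilient by induction. The Assumption of Section 4 therefore holds.

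If $A$ is compact, apply Proposition 4. If $A\cong\mathbb R^d$ with $d\ge2$, apply Proposition 5. If $d=1$, then $O=1$ because $G$ is connected, and Proposition 6 applies. ∎

The equivalence of (ii) and (iii) concerns time-invariant systems. For simply connected groups it is essentially contained in [8]. The new content of Theorem 1 is that these conditions imply (i) and (iv).

**Corollary 1.** Let $G$ be a connected amenable Lie group with no nonzero character, such as a compact group, $SE(2)$ or $SE(3)$. Then (2) is resilient if and only if the columns of $B$ generate $\mathfrak g$, whatever the number and strength of the lost actuators.

*Proof.* The only character is $0$, so $H_0=\{0\}$ is the only test. ∎

To show that amenability is necessary, we use a cone argument.

**Lemma 6.** Let $\rho$ be a finite-dimensional real representation of $G$, and let $w\in W$ have period $P$. Let $g_w$ be the state at time $P$ under $w$ and $u=0$. If $\rho(g_w)$ has spectral radius greater than $1$, then (2) is not resilient for any sufficiently small $B\in\mathbb R^{n\times m}$.

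*Proof.* Put $M:=\rho(g_w)$. Split the space into invariant subspaces $E_+\oplus E_-$, where $E_+$ corresponds to the eigenvalues of largest modulus. Choose norms such that $\|Mv\|\ge\lambda\|v\|$ on $E_+$ and $\|Mv\|\le\mu\|v\|$ on $E_-$, with $\lambda>\max\{1,\mu\}$. Every matrix close enough to $M$ maps the cone $\{\|v_-\|\le\|v_+\|\}$ into itself without decreasing $\|v_+\|$.

Let $B$ be small. For any control and any time, $\rho(g(t))=M_1\cdots M_kS$, where each $M_i$ is that close to $M$ and $S^{-1}$ is uniformly bounded. For a unit vector $v\in E_+$, the $E_+$-component of $\rho(g(t))S^{-1}v$ has norm at least $1$. The $E_+$-component of $M^{-j}S^{-1}v$ has norm at most $K\lambda^{-j}$. Hence, for large $j$, the target $g_w^{-j}$ is never reached. ∎

**Theorem 2.**

(a) On every connected Lie group that is not amenable, some system with $p=1$ satisfies (iii) but is not resilient.

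(b) On $SL_3(\mathbb R)$, some system with $p=2$ satisfies (ii) but is not resilient.

*Proof.* In both cases, let the columns of $B$ be a basis of $\mathfrak g$ multiplied by a small positive number.

(a) A Levi subalgebra $\mathfrak s$ of $\mathfrak g$ is not compact. By the Cartan decomposition, it contains an element $C$ such that $\operatorname{ad}C$ has a positive eigenvalue. Every homomorphism from $\mathfrak s$ to the solvable Lie algebra of the affine group is zero. Hence $C^\top\eta=0$ for all $\eta\in H_\chi$, and (iii) holds. Lemma 6 applies with $\rho=\operatorname{Ad}$ and $w=1$.

(b) Take
$$Cw:=\begin{pmatrix}0&w_1&0\\ w_2&0&w_1\\0&-w_2&0\end{pmatrix}.$$
For constant $w\ne0$, this matrix is nilpotent of rank $2$. In terms of matrix units, it is conjugate to $E_{12}+E_{23}$. The perturbation $E_{12}+E_{23}-\varepsilon^2E_{21}$ has eigenvalues $0$ and $\pm i\varepsilon$.

Thus the interior of $Y+Cw$ contains an element $\xi$ with $\exp(T\xi)=\mathrm{id}$ for some $T>0$. For $w=0$, take $\xi=0$. All $C^1$-small perturbations of the loop $\exp(t\xi)$ are admissible. The reachable set is therefore a semigroup containing a neighborhood of $\mathrm{id}$, so it equals $G$. This proves (ii).

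Now let $w$ alternate between $(1,0)$ and $(0,1)$, each held for three time units. Direct multiplication gives $\operatorname{tr}g_w=3-81/4<-3$. Thus $g_w$ has spectral radius greater than $1$, and Lemma 6 applies. ∎

## 6 Quantitative Resilience

Theorem 1 shows that $r_\infty$ is positive but does not give its value. On nilpotent groups the value can be computed, because errors in $[\mathfrak g,\mathfrak g]$ accumulate sublinearly.

**Lemma 7.** Let $G$ be simply connected and nilpotent of step $s$. Let $g$ and $h$ be paths on $[0,T]$ that start at $\mathrm{id}$, have speed at most $1$, and satisfy $g^{-1}\dot g-h^{-1}\dot h\in[\mathfrak g,\mathfrak g]$ almost everywhere. Then
$$|h(T)^{-1}g(T)|\le K(1+T)^{1-1/s},$$
where $K$ depends only on $G$ and its metric.

The proof is in Appendix C. For such a group, $H_0$ is the annihilator of $[\mathfrak g,\mathfrak g]$. The projection of (2) to $\mathfrak g/[\mathfrak g,\mathfrak g]$ is a linear driftless system. If (1) is controllable, Proposition 1 gives its quantitative resilience:
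$$r_{ab}:=\max\{0,r(H_0)\}.$$

**Theorem 3.** Let $G$ be a simply connected nilpotent Lie group of step $s\ge1$, and let (1) be controllable. Then (2) is resilient if and only if $r_{ab}>0$, and
$$r_\infty=r_{ab}.$$
If $r_{ab}>0$, there is $K$ such that for all $g\in G$,
$$T_M^*(g)\le\frac{T_N^*(g)}{r_{ab}}+K\big(1+T_N^*(g)\big)^{1-1/s}. \tag{16}$$
In that case, a controller using only past and current values of $w$ brings the state within distance $K$ of $g$ in at most the time on the right of (16).

*Proof.* A nilpotent Lie algebra has no real roots, so $H_0$ is the only test needed, by Proposition 2. If this test is passed, the columns of $B$ span $\mathfrak g$ modulo $[\mathfrak g,\mathfrak g]$, and therefore generate $\mathfrak g$. The first claim follows from Theorem 1.

Let $\eta=dc\in H_0$ attain $r(H_0)$, and choose $\xi\in X+Y$ with $\eta(\xi)=\|\bar B^\top\eta\|_1>0$. The targets $g_t:=\exp(t\xi)$ satisfy $T_N^*(g_t)\le t$ and $c(g_t)=t\,\eta(\xi)$, so $|g_t|\to\infty$. The input $w=-\operatorname{sign}(C^\top\eta)$ limits the rate of increase of $c$ to $r_{ab}\,\eta(\xi)$. Hence $T_M^*(g_t)\ge t/r_{ab}$, which is infinite if $r_{ab}=0$. This shows $r_\infty\le r_{ab}$.

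Assume now $r_{ab}>0$. The controller works in stages. Let $x_i$ be the displacement that remains at the start of stage $i$, so that $x_0=g$, and put $T_i:=T_N^*(x_i)$. Take a time-optimal trajectory of (1) to $x_i$, and slow it down to a path $h$ on $[0,T_i/r_{ab}]$. Its velocity $v=h^{-1}\dot h$ lies in $r_{ab}(X+Y)$.

Lemma 1, with $H=H_0$, gives a control depending only on $v(t)$ and $w(t)$ such that
$$Bu(t)+Cw(t)-v(t)\in[\mathfrak g,\mathfrak g].$$
By Lemma 7, $|x_{i+1}|\le K(1+T_i)^{1-1/s}$. Since $T_N^*\le T_M^*$, the bound (3) then gives
$$T_{i+1}\le K(1+T_i)^{1-1/s}.$$
Thus there is $K_0$ such that $T_{i+1}\le T_i/2$ whenever $T_i\ge K_0$. Stop at the first stage with $T_i<K_0$. The elapsed time is at most $(T_0+2T_1)/r_{ab}$, and the remaining distance is less than $K_0$. This proves the statement without look-ahead.

With look-ahead, (3) covers the remaining distance in time $\tau(1+K_0)$. This proves (16), and hence $r_\infty\ge r_{ab}$. ∎

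## 7 Examples

The following systems have three states, two remaining actuators and one lost actuator. The parameter $\kappa>0$ is the strength of the lost actuator in a direction where it cannot be cancelled.

### 7.1 A unicycle with a faulty side thruster

Let $G=SE(2)$, and let $e_1,e_2,e_3$ generate forward motion, sideways motion and rotation. Take $B=[e_1\ e_3]$ and $C=\kappa e_2$. By Corollary 1, the system is resilient for every $\kappa$. We claim that
$$r_\infty=(1+\kappa^2)^{-1/2}.$$

For a target at Euclidean distance $\ell$, we have $T_N^*=\ell/\sqrt{1+\kappa^2}+O(1)$. The input $w=0$ gives $T_M^*\ge\ell$.

For the upper bound, split the journey into $\lceil\sqrt\ell\,\rceil$ legs of equal duration, each preceded by a turning phase of duration $\pi$. On each leg, drive at unit speed parallel to the line from the start to the target, either forward or in reverse. The two headings produce opposite sideways displacements. Choose the one that opposes the sum of the sideways displacements of the earlier legs.

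That sum stays below $\kappa\sqrt\ell$ in absolute value, and the turning phases add an error $O(\sqrt\ell)$. By (3), the remaining error is removed in time $O(\sqrt\ell)$. Hence $T_M^*=\ell+O(\sqrt\ell)$, which proves the claim.

### 7.2 A nonholonomic integrator

Let $G$ be the Heisenberg group, with $[e_1,e_2]=e_3$. Take $B=[e_1\ e_2]$ and $C=\alpha e_1+\beta e_2+\kappa e_3$, and put $\mu:=\max\{|\alpha|,|\beta|\}$. By Theorem 3, the system is resilient if and only if $\mu<1$. In that case $r_\infty=(1-\mu)/(1+\mu)$, independently of $\kappa$.

### 7.3 A solvable group

Let $G$ be simply connected with $[e_3,e_1]=e_1$, $[e_3,e_2]=-e_2$ and $[e_1,e_2]=0$. Let $B$ have columns $e_1+e_2$ and $e_3$, which generate $\mathfrak g$, and take $C=\kappa(e_1-e_2)$.

The real roots are $\pm e_3^*$. By (5), the corresponding tests are $\operatorname{span}(e_1^*,e_3^*)$ and $\operatorname{span}(e_2^*,e_3^*)$, and both contain $H_0$. By Theorem 1, the system is resilient if and only if $\kappa<1$. Since $C$ projects to zero in the abelianization, the tests with $\chi\ne0$ cannot be omitted.

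## 8 Conclusion and Future Work

On a connected amenable Lie group, the resilience of an invariant driftless system is decided by a rank condition and finitely many linear driftless systems. Resilience there implies a bounded slowdown for distant targets, with a look-ahead window of fixed length. The criterion is valid for all systems on no other connected Lie group. On simply connected nilpotent groups, the linear theory also gives the exact long-range slowdown.

Three questions remain open. First, the window $\tau$ comes from compactness arguments, and we have no explicit bound for it. Second, we have a general formula for $r_\infty$, and a bounded-error controller without look-ahead, only for simply connected nilpotent groups. Third, Theorem 2(b) shows that a criterion covering all Lie groups must involve time-varying inputs. We do not know whether periodic ones suffice.

## Appendix A: Proof of Lemma 2

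We use the standard accessibility theorem [16, Chapter 3]. Since the columns of $B$ generate $\mathfrak g$, there are columns $b_1,\dots,b_n$, possibly repeated, and a point $\theta^0\in\mathbb R^n$ at which
$$\Psi(\theta):=\exp(\theta_1b_1)\cdots\exp(\theta_nb_n)$$
has an invertible differential.

Fix $w$ and $0<\delta\le1/n$. Apply $Bu=\theta_jb_j/\delta$ on $I_j:=[(j-1)\delta,j\delta]$ for $j=1,\dots,n$, and apply $u=0$ afterwards. Let $E_w(\theta)$ be the state at time $1$. It is defined for all $\theta\in\mathbb R^n$, and the control is admissible when $\theta\in[-\delta,\delta]^n$.

After right translation to $\mathrm{id}$, the Jacobian matrix of $E_w$ has columns
$$\frac1\delta\int_{I_j}\operatorname{Ad}_{g(t)}b_j\,dt,\qquad j=1,\dots,n.$$
As $\delta\to0$, the effect of $Cw$ on $[0,n\delta]$ vanishes, and these columns converge to those of $\Psi$. Fix $\delta$ so that the determinant is nonzero at $\theta^0$.

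The matrix $\operatorname{Ad}_{g(t)}$ solves a linear differential equation whose coefficients are affine in $\theta$. It is therefore an entire function of $\theta$, and so is the determinant. Hence the determinant is also nonzero at some $\theta^1\in(-\delta,\delta)^n$.

Choose a closed ball around $\theta^1$, inside this cube, on which $E_w$ is a diffeomorphism onto its image. As $w'\to w$ in the weak-$*$ topology, $E_{w'}\to E_w$ uniformly on the ball. By invariance of the Brouwer degree, $R_{w'}(0,1)$ contains a fixed neighborhood of $E_w(\theta^1)$ for all $w'$ near $w$. A finite subcover of $W$ gives a common $\varepsilon$. ∎

## Appendix B: Proof of Lemma 5

Let $S$ be the solvable radical of $G$. If $S$ is trivial, then $G$ is compact and we take $A=G$.

Otherwise, consider the last nontrivial term of the closed derived series of $S$. It is closed, connected, abelian and normal in $G$, so it is the product of a torus and a vector group. If the torus is nontrivial, take it as $A$. It is normal in $G$ because it is the unique maximal compact subgroup of that term. If the torus is trivial, let $A\cong\mathbb R^d$ be a minimal nonzero $G$-invariant subspace.

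In the last case $\rho$ is irreducible. By Lie's theorem, $S$ has a nonzero weight space $E\subset A\otimes\mathbb C$. The connected group $G$ permutes the finitely many weight spaces of $S$, so it preserves $E$. By irreducibility, $E+\bar E=A\otimes\mathbb C$. Thus, in a fixed basis, each element of $S$ acts diagonally with entries of equal modulus.

Put $e^\chi:=|\det\rho|^{1/d}$ and $O:=e^{-\chi}\rho$. Then $O$ is bounded on $S$. Since $G/S$ is compact, $O$ is bounded on $G$, and it therefore preserves an inner product. ∎

## Appendix C: Proof of Lemma 7

We may assume that $T$ is large. Let $\mathfrak g=\mathfrak g^1\supset\dots\supset\mathfrak g^{s+1}=0$ be the lower central series. Choose a complement $V_j$ of $\mathfrak g^{j+1}$ in $\mathfrak g^j$, and write $\zeta=\sum_j\zeta_j$ with $\zeta_j\in V_j$. We use the estimate of Guivarc'h [17]: for any left-invariant Riemannian metric,
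$$|\exp\zeta|\le K\Big(1+\max_j\|\zeta_j\|^{1/j}\Big). \tag{17}$$

For $\lambda\ge1$, define the norm $N_\lambda(\zeta):=\sum_j\lambda^{-j}\|\zeta_j\|$. Since $[\mathfrak g^i,\mathfrak g^j]\subset\mathfrak g^{i+j}$, we have
$$N_\lambda([\xi,\zeta])\le K\,N_\lambda(\xi)\,N_\lambda(\zeta),$$
with $K$ independent of $\lambda$.

For a path $y$ starting at $\mathrm{id}$, the derivative of $\log y$ is $Q(\operatorname{ad}\log y)(y^{-1}\dot y)$, where $Q$ is a fixed polynomial with $Q(0)=1$. A continuity argument then gives $\delta>0$, independent of $\lambda$, such that
$$I:=\int N_\lambda(y^{-1}\dot y)\,dt\le\delta\quad\Longrightarrow\quad N_\lambda(\log y(t))\le2I\ \text{ for all }t. \tag{18}$$

Take $\lambda=\Lambda T$, where the constant $\Lambda$ is so large that every path of length at most $T$ has $I\le\delta$. Apply (18) to the path $h(T)^{-1}h(t)$, run backward from $t=T$. It follows that the operators $\operatorname{Ad}_{h(T)^{-1}h(t)}$ are bounded in the norm $N_\lambda$, uniformly in $t$ and $T$.

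Now put $y(t):=h(T)^{-1}g(t)h(t)^{-1}h(T)$. This path runs from $\mathrm{id}$ to $h(T)^{-1}g(T)$, and
$$y^{-1}\dot y=\operatorname{Ad}_{h(T)^{-1}h(t)}\big(g^{-1}\dot g-h^{-1}\dot h\big).$$
The difference in parentheses is a bounded element of $\mathfrak g^2$, so its $N_\lambda$-norm is at most $K\lambda^{-2}$. Hence $I\le K/T$, which is at most $\delta$ for large $T$.

By (18), the element $\zeta:=\log(h(T)^{-1}g(T))$ satisfies $\|\zeta_j\|\le KT^{j-1}$ for all $j$. Finally, (17) gives $|h(T)^{-1}g(T)|\le KT^{1-1/s}$. ∎
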